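# Defensive Generation of Entire Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Defensive Generation produces online models of a scalar outcome that pass tests of a fixed number of moments. We show that this restriction can be removed. Against arbitrary outcomes in $[-1,1]$, our polynomial-time algorithm passes every test $h(x,\mu)g(y)$, where $h$ lies in an RKHS and sees the whole generated distribution $\mu$, and $g$ has bounded variation. It therefore matches all moments and the entire distribution function at once. Its average error is $O(\log T/\sqrt T)$, which is optimal up to the logarithm. These tests are not online learnable, and Nature's own conditional distributions can fail them at a constant rate. We also prove two limits. Halfspace tests in $\mathbb R^d$ force average error $\Omega_d(T^{-1/d})$, and thresholds that move with the features force constant error.

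## 1 Introduction

Outcome indistinguishability judges a generative model by the tests it survives (Dwork et al., 2021). For a real-valued outcome, the classical test is that of Kolmogorov and Smirnov, which compares real and generated data at every threshold. The Defensive Generation algorithm of Farina and Perdomo (2026a) stops short of this test. For scalar outcomes, its distinguishers see finitely many moments of the model and examine finitely many powers of the outcome. Its error bound grows with the number of powers.

There is a good reason to expect some such restriction. The usual benchmark for an online generator is the truth: the Learner tries to do as well as it would if it knew the conditional law of each outcome. For all thresholds, or all powers, this benchmark fails. There are processes whose true conditional laws incur linear error (Rakhlin et al., 2015). It follows that no algorithm has sublinear regret over these tests, so neither kernel methods nor reductions to online learning apply to them.

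We construct a generator that passes them anyway, at nearly the same rate as for a binary outcome. It needs no smoothness, discretization, or stochastic assumption. A generative model can thus be much harder to falsify than the process that actually produced the data.

### 1.1 Overview of Contributions

We use the protocol of Farina and Perdomo (2026a), with distinguishers that see the full model. In round $t$, Nature reveals features $x_t\in\mathcal X$. The Learner picks a finitely supported distribution $\mathcal D_t$ over probability measures $\mu$ on $\mathcal Y$. Nature then reveals $y_t\in\mathcal Y$, knowing $\mathcal D_t$ but not the draw from it.

**Definition 1.** The gap of a distinguisher $f$ is
$$\mathrm{OIGap}_T(f)=\Big|\sum_{t=1}^T\mathbb E_{\mu\sim\mathcal D_t}\big[f(x_t,\mu,y_t)-\mathbb E_{\tilde y\sim\mu}f(x_t,\mu,\tilde y)\big]\Big|.$$

Write $\mathrm{TV}(g)$ for the total variation of a function $g$ on $[-1,1]$. Every threshold has variation at most $1$. Every monomial $y^j$ and every $1$-Lipschitz function has variation at most $2$.

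**Theorem 1 (Informal).** *Let $\mathcal Y=[-1,1]$, and let $\mathcal H$ be the RKHS of any kernel on pairs $(x,\mu)$ that is bounded by $1$. A polynomial-time algorithm guarantees, simultaneously for all $h\in\mathcal H$ and all $g$,*
$$\mathrm{OIGap}_T\big(h(x,\mu)g(y)\big)\le 4\,\|h\|_{\mathcal H}\,\mathrm{TV}(g)\,\sqrt T\,(2+\ln T).$$
*For any $N\ge3$ functions $h(x,\mu)\in[-1,1]$, the same bound is achievable with $e\sqrt{\ln N}$ in place of $\|h\|_{\mathcal H}$.*

Error of order $\sqrt T$ is already necessary for binary outcomes (Vovk, 2007). Our second result rules out two natural extensions of Theorem 1.

**Theorem 2 (Informal).** *The following hold for every Learner, whatever its running time.*

1. *Vector outcomes. For $\mathcal Y=[-1,1]^d$, products of a unit-norm linear function of $x$ and a halfspace indicator in $y$ force a gap of $T^{1-1/d}/(8d^{3/2})$.*
2. *Moving thresholds. For scalar $x$ and $y$, the tests $1\{y\le a\}$ and $1\{y\le a+x\}$ together force a gap of $T/4$.*

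Thus the near-$\sqrt T$ rate is already lost in three dimensions.

Several questions remain. We do not know whether the logarithm in Theorem 1 is needed. Our running time is polynomial rather than near-linear. We give no matching upper bound for halfspaces, and we do not settle the case $d=2$.

### 1.2 Example Applications

**Exam Scores in Every Subpopulation.** Let $x_t\in\{\pm1\}^n$ describe a student and let $y_t$ be their score. Farina and Perdomo (2026a) match $2d$ moments on every group defined by a depth-$r$ decision tree, with gap $O(\mathrm{poly}(d)\,n^r\sqrt T)$.

Apply Theorem 1 to the $(2n)^r$ conjunctions of $r$ literals, where $n\ge2$. A tree $c$ is a sum of at most $2^r$ of them, so
$$\sup_{j\ge1}\Big|\sum_{t:\,c(x_t)=1}\big(y_t^j-\mathbb E[\tilde y_t^{\,j}]\big)\Big|\le 8e\,2^r(2+\ln T)\sqrt{rT\ln(2n)}.$$
The number of moments no longer appears. The same bound holds for the number of students in the group who score below any cutoff, including a cutoff chosen after seeing the data.

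**Self-Consistent Rainfall Distributions.** The function $h$ need not be continuous in $\mu$. It can select the days on which the model's median exceeds one inch, or those on which its variance is large. For any $N$ such rules, the real and generated counts of selected days with rainfall above $a$ agree within $O(\sqrt{T\log N}\log T)$, for every $a$ at once.

### 1.3 Related Work

Dwork et al. (2022) extended outcome indistinguishability beyond binary outcomes in the batch setting. Online guarantees for RKHS tests go back to Vovk et al. (2005) and Vovk (2007), and were developed by Dwork et al. (2025) and Farina and Perdomo (2026a). Noarov et al. (2025) treat finite classes. Their method handles thresholds on a known grid, at a cost that diverges as the grid is refined.

The most general result we know is the reduction of Farina and Perdomo (2026b), which gives multicalibration from any no-regret learner over the tests. Section 5.1 shows that no such learner exists for our class.

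Matching averaged distribution functions is called marginal calibration by Gneiting et al. (2007). Without features it is easy: a point mass at $y_{t-1}$ makes the gap telescope. With $N$ overlapping groups, replaying outcomes within each intersection gives a bound of $2^N$. Theorem 1 depends on $N$ only through $\sqrt{\log N}$.

Online guarantees for quantiles concern different tests, and typically assume smoothness of the outcomes (Gupta et al., 2022) or of the losses (Kim et al., 2026). The lower bounds of Collina et al. (2026) concern errors summed over forecast values, which Definition 1 does not do.

The failure of uniform martingale laws for thresholds follows from their infinite Littlestone dimension (Littlestone, 1988; Rakhlin et al., 2015). It is why confidence bands for averaged conditional distribution functions can be vacuous in the worst case (Mineiro and Howard, 2023; Hultberg et al., 2026). Hultberg et al. use the partitions generated by past outcomes, as we do.

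Our proof uses several standard ideas. These are the minimax approach to calibration (see Foster and Hart, 2021), potential-based online algorithms (Rakhlin et al., 2012), and charging error to information gain (Russo and Van Roy, 2016). Harmonic weights appear in a different calibration problem in Fishelson and Mohri (2026). To our knowledge, Lemma 2 and the potential built on it are new.

## 2 Technical Overview

A minimax argument lets Nature announce a distribution first. The Learner usually responds by reporting that distribution. This fails here because the final test is chosen in hindsight, and its threshold can be correlated with every outcome.

We instead let Nature announce a joint distribution of the next outcome $y$ and a test $(w,a)$. Here $w$ weights the features and $a$ is the threshold. The Learner seeks a measure $\mu$, supported on past outcomes and the two endpoints, such that
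$$\mathbb E\big[w\,1\{y\le a\}\big]\approx\mathbb E\big[w\,\mu([-1,a])\big].$$
We charge the error in this approximation to what is learned about the test.

The difficulty is that Nature can reveal a new bit of $a$ in every round. Two other quantities are limited, however. The position of $a$ among the first $s$ outcomes has entropy at most $\ln(s+1)$. The conditional mean of $w$ has bounded total variance.

We combine these two budgets according to age. Roughly, information about the side of an outcome of age $k$ on which $a$ lies gets weight $k$. The variation of $w$ across that outcome gets weight $1/k$. Cauchy–Schwarz pairs the two.

One obstacle remains. Multiplying a function of $a$ by a threshold creates a jump, and neither budget pays for it. Lemma 1 shows that at an *optimal* threshold there is nothing to pay, because truncation there cannot increase the variance on any interval.

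## 3 Responding to a Random Test

Fix the horizon $T$ and let $\mathcal Y=[-1,1]$. We write $h(x,\mu)=\langle w,\Phi(x,\mu)\rangle$ and treat two cases together.

- **Kernel case.** The norm $\|\cdot\|$ is the RKHS norm and $\Phi$ is the feature map, with $\|\Phi\|\le1$. Put $B=1/2$ and $\psi(w)=\|w\|^2/2$.
- **Finite case.** The norm is $\ell_1$ on $\mathbb R^N$, with $N\ge3$, and $\Phi\in[-1,1]^N$. Put $B=(e^2/2)\ln N$ and $\psi(w)=B\|w\|_p^2$, where $p=1+1/\ln N$.

Let $W$ be the unit ball. In both cases $|\langle w,\Phi\rangle|\le\|w\|$, and $0\le\psi\le B$ on $W$. Moreover, $\psi$ is $1$-strongly convex, so every random $v\in W$ satisfies
$$\mathbb E\psi(v)-\psi(\mathbb Ev)\ge\tfrac12\mathbb E\|v-\mathbb Ev\|^2.\tag{1}$$
In the finite case this uses $\|w\|_1\le e\|w\|_p$ and the fact that $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$ for $1<p\le2$ (Ball et al., 1994).

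Let $C_s=\{-1,1,y_1,\dots,y_s\}$. Let $\pi_s$ partition $[-1,1)$ into the cells $[l,r)$ between consecutive points of $C_s$. It has at most $s+1$ cells. For $s\le0$, let $\pi_s$ be the trivial partition. Conditioning on $\pi_s$ means conditioning on the cell that contains $a$.

### 3.1 Stability of the Best Threshold

Fix $t\ge1$ and a function $u:[-1,1)\to\mathbb R$ that is constant on the cells of $\pi_t$. For a probability measure $M$ on $[-1,1)$, define
$$\mathrm{val}(M)=\max_{c\in C_t}\mathbb E_{a\sim M}\big[u(a)1\{c\le a\}\big].$$
For a $\pi_t$-measurable function $f$, put $d_sf=\mathbb E_M[f\mid\pi_s]-\mathbb E_M[f\mid\pi_{s-1}]$. Define its *energy* by
$$\mathcal E_M(f)=\sum_{s=1}^t\frac{\mathbb E_M(d_sf)^2}{t+1-s}.$$

Let $\sigma_s=\mathbb E_M\mathrm{Var}_M(f\mid\pi_s)$. Since $\mathbb E_M(d_sf)^2=\sigma_{s-1}-\sigma_s$ and $\sigma_t=0$,
$$\mathcal E_M(f)=\frac{\sigma_0}{t}+\sum_{s=1}^{t-1}\Big(\frac1{t-s}-\frac1{t+1-s}\Big)\sigma_s.\tag{2}$$
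All the coefficients are positive. Each $\sigma_s$ is the minimum of $\mathbb E_M(f-\varphi)^2$ over $\pi_s$-measurable $\varphi$. Hence $\mathcal E_M(f)$ is concave in $M$.

**Lemma 1.** *If $c$ attains $\mathrm{val}(M)$ and $f(a)=u(a)1\{c\le a\}$, then $\mathcal E_M(f)\le\mathcal E_M(u)$.*

*Proof.* By (2), it suffices to compare conditional variances on each cell $I=[l,r)$ of each $\pi_s$ with $M(I)>0$. If all the mass of $I$ lies on one side of $c$, then $f=u$ or $f=0$ almost surely on $I$, and the claim is clear.

Otherwise let $\alpha=M(a\ge c\mid I)\in(0,1)$. Let $u_+$ and $u_-$ be the means of $u$ on $[c,r)$ and $[l,c)$, and let $\tau_+$ and $\tau_-$ be the corresponding variances. Both $l$ and $r$ belong to $C_t$, so optimality of $c$ gives $u_-\le0\le u_+$. Therefore
$$\begin{aligned}\mathrm{Var}_M(f\mid I)&=\alpha\tau_++\alpha(1-\alpha)u_+^2\\&\le\alpha\tau_++(1-\alpha)\tau_-+\alpha(1-\alpha)(u_+-u_-)^2=\mathrm{Var}_M(u\mid I).\qquad\square\end{aligned}$$

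Let $H_s(M)$ be the Shannon entropy, in nats, of the cell of $\pi_s$ containing $a\sim M$.

**Lemma 2.** *Let $Q$ be a random probability measure taking finitely many values, and let $P=\mathbb EQ$. Then*
$$\mathbb E\,\mathrm{val}(Q)-\mathrm{val}(P)\le4\sqrt{J\,\mathcal E_P(u)},\qquad J=\sum_{s=1}^t\big(H_s(P)-\mathbb EH_s(Q)\big).$$

*Proof.* Discard cells of $P$-mass zero, which almost surely have $Q$-mass zero. Define
$$K(Q)=\sum_{s=1}^t\sum_{I\in\pi_s}Q(I)\ln\frac{Q(I)}{P(I)},$$
so that $\mathbb EK(Q)=J$.

Fix $Q$ and put $M_\theta=(1-\theta)P+\theta Q$. The function $\theta\mapsto\mathrm{val}(M_\theta)$ is a maximum of finitely many affine functions. Take $\theta\in(0,1)$ at which it is differentiable, and write $M=M_\theta$. Let $c$ attain $\mathrm{val}(M)$ and put $f=u\,1\{c\le\cdot\}$. Let $\rho$ equal $(Q(I)-P(I))/M(I)$ on each $I\in\pi_t$.

Since $\mathbb E_M\rho=0$, orthogonality of martingale differences and Cauchy–Schwarz give
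$$\begin{aligned}\frac{d}{d\theta}\mathrm{val}(M_\theta)=\mathbb E_M[\rho f]&=\sum_{s=1}^t\mathbb E_M[d_s\rho\,d_sf]\\&\le\Big(\sum_{s=1}^t(t+1-s)\,\mathbb E_M(d_s\rho)^2\Big)^{1/2}\mathcal E_M(f)^{1/2}.\end{aligned}$$
The sum in parentheses equals
$$\sum_{s=1}^t\mathbb E_M\big(\mathbb E_M[\rho\mid\pi_s]\big)^2=\sum_{s=1}^t\sum_{I\in\pi_s}\frac{(Q(I)-P(I))^2}{M(I)}\le\frac{2K(Q)}{\min(\theta,1-\theta)}.$$
The inequality uses $M\ge\min(\theta,1-\theta)(P+Q)$ and the standard bounds
$$\sum_i\frac{(q_i-p_i)^2}{q_i+p_i}\le2\sum_i(\sqrt{q_i}-\sqrt{p_i})^2\le2\,\mathrm{KL}(q\|p).$$

Lemma 1 gives $\mathcal E_M(f)\le\mathcal E_M(u)$. Since $\mathbb EM_\theta=P$, concavity gives $\mathbb E\,\mathcal E_{M_\theta}(u)\le\mathcal E_P(u)$. Integrating in $\theta$ and applying Cauchy–Schwarz to the expectation over $Q$, we obtain
$$\mathbb E\,\mathrm{val}(Q)-\mathrm{val}(P)\le\sqrt{2J\mathcal E_P(u)}\int_0^1\frac{d\theta}{\sqrt{\min(\theta,1-\theta)}}=4\sqrt{J\mathcal E_P(u)}.\qquad\square$$

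### 3.2 The Regularizer

A *mixed test* is a finitely supported distribution $P$ over pairs $(w,a)\in W\times[-1,1)$. We apply the notation above to its $a$-marginal. Define
$$G_P(y)=\mathbb E_P[w\,1\{y\le a\}],\qquad G_P(\mu)=\mathbb E_{\tilde y\sim\mu}G_P(\tilde y),\qquad V_s(P)=\mathbb E_P\,\psi\big(\mathbb E_P[w\mid\pi_s]\big).$$
The function $V_s$ is convex in $P$. Indeed, it is a sum over cells of the convex functions $q\,\psi(m/q)$, where $q=P(a\in I)$ and $m=\mathbb E_P[w1\{a\in I\}]$ are linear in $P$.

With $\lambda=\sqrt{8T/B}$, our regularizer is
$$R_t(P)=\lambda\Big(V_t(P)+\sum_{k=1}^T\frac{V_{t-k}(P)}k\Big)-\frac8\lambda\sum_{s=1}^tH_s(P).$$
A superscript $y$, as in $\pi^y_{t+1}$ or $R^y_{t+1}$, denotes the object obtained when $y_{t+1}=y$. Let $\Delta(C_t)$ be the set of probability measures on $C_t$.

**Proposition 1.** *Let $0\le t<T$. Let $(y,Q)$ be a random pair consisting of an outcome and a mixed test, taking finitely many values, and put $P=\mathbb EQ$. Then*
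$$\min_{\mu\in\Delta(C_t)}\big\|\mathbb E\,G_Q(y)-G_P(\mu)\big\|\le\mathbb E\,R^y_{t+1}(Q)-R_t(P)+\kappa,$$
*where $\kappa=\big(\tfrac12+8\ln(T+1)\big)/\lambda$.*

*Proof.* The left side is the distance from a point to the convex hull of $\{G_P(c):c\in C_t\}$. By separation, it suffices to bound
$$\Delta_\ell=\ell\big(\mathbb E\,G_Q(y)\big)-\max_{c\in C_t}\ell\big(G_P(c)\big)$$
for every linear functional $\ell$ of norm at most $1$. Put
$$v_s=\mathbb E_P[w\mid\pi_s],\qquad v'=\mathbb E_Q[w\mid\pi^y_{t+1}],\qquad u=\ell(v_t),$$
with value zero on null cells. The maximum in $\Delta_\ell$ is then $\mathrm{val}(P)$. Also define
$$A=\mathbb E\,V^y_{t+1}(Q)-V_t(P),\qquad A'=\sum_{s=1}^t\frac{V_s(P)-V_{s-1}(P)}{t+1-s}.$$

*Rounding the new outcome.* Since $u$ is constant on cells of $\pi_t$, the quantity $\mathbb E_Q[u1\{y\le a\}]$ is monotone in $y$ between consecutive points of $C_t$. It is therefore at most $\mathrm{val}(Q)$. As $G_Q(y)=\mathbb E_Q[v'1\{y\le a\}]$, we get
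$$\ell(G_Q(y))\le\mathrm{val}(Q)+\mathbb E_Q\|v'-v_t\|.$$
Draw $(y,Q)$ and then $(w,a)\sim Q$. In this experiment the conditional mean of $v'$ given $\pi_t$ is $v_t$. Applying (1) in each cell gives $\mathbb E\,\mathbb E_Q\|v'-v_t\|^2\le2A$.

*Replacing $Q$ by $P$.* Again by (1), $\mathbb E_P\|v_s-v_{s-1}\|^2\le2(V_s(P)-V_{s-1}(P))$. Hence $\mathcal E_P(u)\le2A'$. Lemma 2 and the AM–GM inequality now give
$$\Delta_\ell\le\sqrt{2A}+4\sqrt{2JA'}\le\lambda(A+A')+\frac{8J}\lambda+\frac1{2\lambda}.\tag{3}$$
This also holds for $t=0$, where $u$ is constant and $\mathrm{val}(Q)=\mathrm{val}(P)$.

*Charging to the regularizer.* For $s\le t$, the partition $\pi_s$ does not depend on $y$, so convexity gives $\mathbb EV_s(Q)\ge V_s(P)$. Since $V_s=V_0$ for $s\le0$,
$$\sum_{k=1}^T\frac{\mathbb EV_{t+1-k}(Q)-V_{t-k}(P)}k\ge A'.$$
Finally, $H^y_{t+1}(Q)\le\ln(T+1)$. Thus
$$\mathbb E\,R^y_{t+1}(Q)-R_t(P)\ge\lambda(A+A')+\frac8\lambda\big(J-\ln(T+1)\big).$$
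Combining this with (3) proves the claim. $\square$

## 4 Online Outcome Indistinguishable Models of Entire Distributions

**Algorithm Description.** The cumulative advantage of a mixed test is the linear function
$$L_t(P)=\sum_{s=1}^t\mathbb E_{\mu\sim\mathcal D_s}\big\langle G_P(y_s)-G_P(\mu),\Phi(x_s,\mu)\big\rangle.$$
The algorithm controls the potential $Z_t=\sup_P\,(L_t(P)-R_t(P))$. Write $\Lambda=2+\ln T$.

> **Algorithm 1.** For $t=0,\dots,T-1$:
>
> 1. Receive $x_{t+1}$ and define
> $$F(y,Q;\mu)=L_t(Q)+\big\langle G_Q(y)-G_Q(\mu),\Phi(x_{t+1},\mu)\big\rangle-R^y_{t+1}(Q).$$
> 2. Find a finitely supported distribution $\mathcal D_{t+1}$ on $\Delta(C_t)$ such that
> $$\mathbb E_{\mu\sim\mathcal D_{t+1}}F(y,Q;\mu)\le Z_t+8\Lambda/\lambda\quad\text{for all }y\text{ and }Q.\tag{4}$$
> 3. Output $\mu\sim\mathcal D_{t+1}$ and record $y_{t+1}$.

Condition (4) takes the place of the expected variational inequality in Defensive Generation. For any random pair $(y,Q)$ with $P=\mathbb EQ$, the measure $\mu$ of Proposition 1 satisfies
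$$\mathbb E\,F(y,Q;\mu)\le L_t(P)-R_t(P)+\kappa\le Z_t+\kappa.\tag{5}$$
This holds whatever the value of $\Phi(x_{t+1},\mu)$, which is why the tests may depend on $\mu$ arbitrarily. A constructive minimax argument, given in Appendix A, turns (5) into (4).

**Proposition 2.** *A distribution satisfying (4) always exists. It can be found with $\mathrm{poly}(T)$ arithmetic operations, comparisons of outcomes, and kernel evaluations. In the finite case the cost is $\mathrm{poly}(T,N)$.*

**Theorem 3.** *For every strategy of Nature, Algorithm 1 guarantees, for all $w$ and all $g$ of bounded variation,*
$$\mathrm{OIGap}_T\big(\langle w,\Phi(x,\mu)\rangle\,g(y)\big)\le4\Lambda\sqrt{2BT}\;\|w\|\,\mathrm{TV}(g).$$

*Proof.* We have $Z_0\le0$ because $\psi\ge0$. Condition (4) at $y=y_{t+1}$ gives $Z_{t+1}\le Z_t+8\Lambda/\lambda$.

Let $P$ be the point mass at $(w,a)\in W\times[-1,1)$. Its entropies vanish, and $V_s(P)=\psi(w)\le B$ for all $s$. Hence $R_T(P)\le\lambda B\Lambda$, and
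$$L_T(P)\le Z_T+R_T(P)\le\Lambda\Big(\frac{8T}\lambda+\lambda B\Big)=4\Lambda\sqrt{2BT}.$$
Applying this to $\pm w$ and rescaling proves the theorem for $g(y)=1\{y\le a\}$.

All real and generated outcomes lie in $C_T=\{c_0<\dots<c_n\}$. On this set,
$$g(y)=g(c_n)+\sum_{i<n}\big(g(c_i)-g(c_{i+1})\big)1\{y\le c_i\}.$$
The constant contributes no gap, and the remaining coefficients have absolute sum at most $\mathrm{TV}(g)$. $\square$

Substituting the two values of $B$ gives Theorem 1. If $\Phi$ does not depend on $\mu$, the Learner can output the mean of $\mathcal D_t$, and the algorithm is deterministic.

The theorem also identifies the families of groups on which entire distributions can be matched.

**Corollary 1.** *Let $T\ge2$, and let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ contain the constant function $1$. If $\mathcal C$ has finite Littlestone dimension $D\ge1$, some Learner guarantees*
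$$\sup_{c\in\mathcal C,\;a}\mathrm{OIGap}_T\big(c(x)1\{y\le a\}\big)\le4e\Lambda\sqrt{DT\ln(T+1)}.$$
*If the dimension is infinite, Nature can force this supremum to be at least $T/6$.*

*Proof.* Ben-David et al. (2009) construct at most $(T+1)^D$ experts, each mapping $x_1,\dots,x_t$ to a bit, such that on every sequence of length $T$ each $c\in\mathcal C$ agrees with some expert throughout. Include the history in the features and use the experts as the coordinates of $\Phi$.

For the converse, Nature descends a shattered tree of depth $T$. If $\mathbb E_{\mu\sim\mathcal D_t}\mu([-1,0])\le1/2$, it plays $y_t=-1$ and follows label $1$. Otherwise it plays $y_t=1$ and follows label $0$. For $c$ realizing this path, the test $(2c(x)-1)1\{y\le0\}$ has gap at least $T/2$. Hence $c$ or the constant function has gap at least $T/6$. $\square$

## 5 Lower Bounds

All the results in this section use one random sequence, a form of the standard binary-search adversary for thresholds. Let $\omega_1,\dots,\omega_T$ be independent fair bits, and put
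$$\delta_t=8^{-t},\qquad b_t=\sum_{s\le t}2\omega_s\delta_s,\qquad\zeta_t=b_t+\delta_t,\qquad a=b_T.$$

**Lemma 3.** *For every $t$, we have $\delta_t/2\le\zeta_t-a\le\delta_t$. If a probability measure $\nu$ on $\mathbb R$ is determined by $\omega_1,\dots,\omega_{t-1}$ and independent randomness, then $\mathbb E\,\nu((a,a+\delta_t])\le1/2$.*

*Proof.* We have $0\le a-b_t\le2\delta_t/7$. This gives the first claim, and also $(a,a+\delta_t]\subseteq(b_t,b_t+2\delta_t]$. Given the past, the latter interval is a uniformly random one of two disjoint intervals. $\square$

### 5.1 The True Model Fails

For completeness, we recall why earlier methods do not give Theorem 3. Let $y_t=\zeta_t$. Its conditional law given the past is uniform on $\{b_{t-1}+\delta_t,\ b_{t-1}+3\delta_t\}$. This law gives mass $\omega_t/2$ to $\{y\le a\}$, whereas $y_t>a$ always. The true model therefore has expected gap $T/4$ on the test $1\{y\le a\}$.

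The same happens for monomials. Relabel the finitely many possible outcomes, in increasing order, as $\exp(-L^{-2k})$ for $k=1,2,\dots$. As the integer $L$ grows, $y^{L^{2k+1}}$ converges to the indicator of exceeding the $k$th value.

Any rule that picks a signed test before seeing $y_t$ has expected advantage zero against the true model. Its regret to the best test in hindsight is therefore linear.

### 5.2 Moving Thresholds

**Proposition 3.** *There is a random sequence $(x_t,y_t)\in[0,1]^2$, chosen independently of the Learner, on which every Learner has*
$$\mathbb E\sup_{a'\in\mathbb R,\ \theta\in\{0,1\}}\mathrm{OIGap}_T\big(1\{y\le a'+\theta x\}\big)\ge T/4.$$

*Proof.* Take $x_t=\delta_t$ and $y_t=\zeta_t$. The function $1\{a<y\le a+x\}$ is a difference of two tests. By Lemma 3, it equals $1$ on every real outcome and has expectation at most $1/2$ on every generated one. $\square$

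### 5.3 High-Dimensional Outcomes

In higher dimensions, Nature can use additional coordinates of the outcome to simulate a moving threshold. Ratios of consecutive coordinates encode the digits of $t$, and halfspaces can check those ratios.

**Theorem 4.** *Let $d\ge2$, $m=\lceil T^{1/d}\rceil$, and $\mathcal Y=[-1,1]^d$. Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^{md}$. There is a random sequence $(x_t,y_t)$, chosen independently of the Learner, on which every Learner has*
$$\mathbb E\sup_{\|w\|_2\le1,\ S\text{ a halfspace}}\mathrm{OIGap}_T\big(\langle w,x\rangle1\{y\in S\}\big)\ge\frac{T}{4md^{3/2}}\ge\frac{T^{1-1/d}}{8d^{3/2}}.$$

*Proof.* Write $t-1=\sum_{i=1}^dz_{t,i}m^{i-1}$ in base $m$, and let $r_{i,j}=8^{-jm^{i-1}}$. Then $\frac18\prod_ir_{i,z_{t,i}}=\delta_t$.

Index the standard basis of $\mathbb R^{md}$ as $e_{i,j}$, for $1\le i\le d$ and $0\le j<m$. Nature plays
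$$x_t=\frac1{\sqrt d}\sum_{i=1}^de_{i,z_{t,i}},\qquad y_{t,i}=\frac18\prod_{k\le i}r_{k,z_{t,k}}\ \ (i<d),\qquad y_{t,d}=\zeta_t.$$

For a point $y\in\mathcal Y$, let $\xi_1,\dots,\xi_d$ be its coordinates with $a$ subtracted from the last one, and put $\xi_0=1/8$. Define
$$\chi_{i,j}(y)=1\{\xi_i\le r_{i,j}\xi_{i-1}\}-1\{\xi_i\le r_{i,j+1}\xi_{i-1}\}.$$
This is a difference of two halfspace indicators. It equals $1$ when $r_{i,j+1}\xi_{i-1}<\xi_i\le r_{i,j}\xi_{i-1}$, and it is at most $0$ otherwise. Consider
$$f(x,y)=\sqrt d\sum_{i,j}\langle e_{i,j},x\rangle\chi_{i,j}(y),\qquad\text{for which}\qquad f(x_t,y)=\sum_{i=1}^d\chi_{i,z_{t,i}}(y).$$

The real outcome has $f(x_t,y_t)=d$. For $i<d$, the $i$th term equals $1$ by construction. For $i=d$, the required range for $\xi_d$ contains $(\delta_t/8,\delta_t]$, so Lemma 3 applies.

Now take any $y$ for which all $d$ terms equal $1$. Induction from $\xi_0>0$ shows that every $\xi_i$ is positive and that $\xi_d\le\delta_t$. Hence every $y$ satisfies
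$$f(x_t,y)\le d-1+1\{0<\xi_d\le\delta_t\}.$$

Applying Lemma 3 to the law of the last generated coordinate gives $\mathbb E\,\mathrm{OIGap}_T(f)\ge T/2$. The function $f$ is $\sqrt d$ times a signed sum of $2md$ of the allowed tests. The first inequality follows, and the second uses $m\le2T^{1/d}$. $\square$

For $d=3$ the gap is $\Omega(T^{2/3})$. For $d=\lceil\log_2T\rceil$ it is $\Omega(T/\log^{3/2}T)$. In particular, no bound of the form $\mathrm{poly}(d)\,T^{1-c}$ with constant $c>0$ is possible.

## A Proof of Proposition 2

We simulate a no-regret player who chooses $(y,Q)$, and we answer each of its moves using Proposition 1. This parallels the no-regret solution of expected variational inequalities in Farina and Perdomo (2026a). Below, "polynomial" means polynomial in $T$, and also in $N$ in the finite case.

We use two standard regret bounds over $n$ iterations.

- Projected gradient ascent on a closed convex set of diameter $D$ in a Hilbert space, with concave payoffs whose gradients have norm at most $L$, has regret $O(DL\sqrt n)$ (Zinkevich, 2003).
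- Exponential weights on $k$ actions with payoffs in $[-U,U]$ has regret $O(U\sqrt{n\ln k})$ (Freund and Schapire, 1997).

**Coordinates.** For fixed $y$, the payoff $F(y,Q;\mu)$ depends on $Q$ only through
$$q_I=Q(a\in I),\qquad m_I=\mathbb E_Q[w1\{a\in I\}],\qquad I\in\pi^y_{t+1}.$$
These coordinates range over the convex set
$$\mathcal K_y=\Big\{(q,m):\ \sum_Iq_I=1,\ \ \|m_I\|\le q_I\text{ for all }I\Big\},$$
which has Euclidean diameter at most $2\sqrt2$. Each point of $\mathcal K_y$ is realized by a mixed test with at most one atom in each cell.

On $\mathcal K_y$, the payoff is concave, because $R^y_{t+1}$ is convex and the other terms are linear. Its absolute value is at most
$$U=T+\lambda B\Lambda+8T\ln(T+1)/\lambda.$$
As a function of $(q,m)$, it depends on $y$ only through the position of $y$ relative to $C_t$. It therefore suffices to consider at most $2t+3$ representatives: the points of $C_t$ and one interior point of each cell.

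**Bounding the Gradients.** Restrict $\mathcal K_y$ to points with all $q_I\ge\eta$, where $0<\eta\le1/(T+1)$. Any point of $\mathcal K_y$ enters this subset when mixed, with weight at most $(T+1)\eta$, with the point having uniform $q$ and $m=0$. By concavity, this lowers the payoff by at most $2U(T+1)\eta$. Choose an inverse-polynomial $\eta$ that makes this loss at most $1/(3\lambda)$.

The gradients are polynomially bounded on the restricted set. This is immediate for the linear terms. The gradient of $q\psi(m/q)$ is
$$\big(\psi(v)-\langle\nabla\psi(v),v\rangle,\ \nabla\psi(v)\big),\qquad v=m/q\in W.$$
Each entropy has partial derivatives of magnitude at most $1+\ln(1/\eta)$.

**The Inner Loop.** Run one copy of gradient ascent on the restricted set for each representative $y$. Run exponential weights over the representatives. At iteration $i$, these algorithms specify mixed tests $Q_{y,i}$ and a distribution $\gamma_i$ over $y$.

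Apply Proposition 1 to the random pair $(y,Q_{y,i})$ with $y\sim\gamma_i$. Let $\mu_i$ attain the minimum there to within $1/(3\lambda)$. As in (5),
$$\mathbb E_{y\sim\gamma_i}F(y,Q_{y,i};\mu_i)\le Z_t+\kappa+\frac1{3\lambda}.$$
Give the payoff function $F(y,\cdot\,;\mu_i)$ to the copy indexed by $y$. Give the payoffs $F(y,Q_{y,i};\mu_i)$ to exponential weights.

After polynomially many iterations $n$, the two average regrets sum to at most $1/(3\lambda)$. Adding the three errors, we obtain for every $y$ and $Q$
$$\frac1n\sum_{i=1}^nF(y,Q;\mu_i)\le Z_t+\kappa+\frac1\lambda\le Z_t+\frac{8\Lambda}\lambda.$$
Thus the uniform distribution on $\mu_1,\dots,\mu_n$ satisfies (4). The value $Z_t$ never needs to be computed.

**Running Time.** The vectors $G_Q(y)$ and $G_Q(c)$, for $c\in C_t$, are sums of the coordinates $m_I$. Finding $\mu_i$ is therefore a least-squares problem over a simplex in the kernel case, and a linear program in the finite case. The projections are convex programs of polynomial size. Inverse-polynomial accuracy suffices for all of these.

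In the kernel case, initialize $m=0$. Gradient steps and projections then keep every $m_I$ in the span of the polynomially many feature vectors queried so far. All the required inner products can thus be computed from kernel evaluations. $\square$
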